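\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}

\title{Three Terms from One Inequality: A Short Convergence Proof for
Recursive Cached Variance-Reduced Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Recursive Cached Recycled Variance-Reduced Gradient (CRVG) method of Nguyen,
Mukherjee and Phan trains a variational quantum circuit with three circuit
evaluations per inner step. Their main theorem bounds the average squared
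gradient by an optimization term, an anchor term and a bias term. Its proof
passes through seven auxiliary statements. We obtain the theorem, with the same
step sizes and constants, from one inequality that holds at every iterate and
already has these three terms. The first telescopes, the second is bounded by
Pythagoras' theorem, and the third is constant. No Lyapunov function is needed,
and neither of the two estimates is substituted into the other. One short lemma
supplies all the constants of the quantum objective. The argument is
self-contained and also closes two gaps in the original proof.
\end{abstract}

\section{Introduction}

A Variational Quantum Algorithm (VQA) searches for a low-energy state of a
Hamiltonian $H$ among the states prepared by a circuit $U(\theta)$ with $p$
adjustable angles~\citep{cerezo2021}. The function to be minimized is
\begin{equation}\label{eq:obj}
f(\theta)=\langle 0|U^\dagger(\theta)\,H\,U(\theta)|0\rangle .
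\end{equation}
The device returns only values of $f$. An exact gradient takes $2p$ of
them~\citep{mitarai2018,schuld2019}. A difference quotient in a random direction
takes two, but has a large variance~\citep{spall1992}. Recursive
CRVG~\citep{nguyen2026} reduces this variance by feeding forward differences into
the SARAH recursion~\citep{nguyen2017}. Its guarantee, Theorem~3 of
\citet{nguyen2026}, is the subject of this paper.

\paragraph{The Key Insight: Splitting the Squared Gradient.}
Suppose that the method moves from $x$ to $x-\eta v$. Let $\bar g(x)$ be the mean
of the difference estimator, and let $b$ bound its bias. Then
$\|\nabla f(x)-v\|^2\le 2\|v-\bar g(x)\|^2+2b^2$. Expand the left side and share
the term $\|v\|^2$ equally between two brackets:
\begin{equation}\label{eq:key}
\|\nabla f(x)\|^2\;\le\;
\underbrace{\Big[2\langle\nabla f(x),v\rangle-\tfrac12\|v\|^2\Big]}_{\text{descent}}
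\;+\;2\underbrace{\Big[\|v-\bar g(x)\|^2-\tfrac14\|v\|^2\Big]}_{\text{tracking}}
\;+\;2b^2 .
\end{equation}
Averaged along the run, the three terms on the right are bounded by the three
terms of the theorem, in order. The theorem has two step-size conditions, and each
bracket needs exactly one of them.

\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence theorem for Recursive CRVG by averaging
\eqref{eq:key}. The anchor may be any random vector, biased or not
(Theorem~\ref{thm:main}).
\item We derive the Lipschitz and bias bounds for the estimator in a few lines from
smoothness alone (Lemma~\ref{lem:constants}). No result of \citet{nguyen2026} is
used.
\item We repair two steps of the original argument, one in the bias bound and one
in the range of summation (Section~\ref{sec:comparison}).
\end{enumerate}

\subsection{Related Work}

\textbf{Recursive Variance Reduction.} The two facts behind our proof are
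classical. One is Taylor's inequality. The other is the orthogonality of the
increments of the SARAH error~\citep{nguyen2017,fang2018}. The closest earlier
arguments are the non-convex analyses of SpiderBoost~\citep{wang2019} and
SARAH~\citep{nguyen2019}. The idea of paying for an epoch's tracking error with
its squared step lengths is theirs, and \citet{nguyen2026} use it too. We add no
new probabilistic tool. Our simplification is in how these facts are combined.

\textbf{Short Analyses.} For PAGE~\citep{li2021page}, which restarts at random
times, brief proofs are given by \citet{li2021note} and \citet{lodhi2026}. They
assume an unbiased oracle, and they join a descent lemma to an error recursion
through a Lyapunov function. Their descent lemma rests on the same expansion of
$\|\nabla f(x)-v\|^2$ that starts \eqref{eq:key}. The short account of SARAH by
\citet{fareed2026} treats strongly convex objectives.

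\textbf{Zeroth-Order Estimators.} Bounding the bias of a random difference quotient
by a Taylor remainder is standard~\citep{nesterov2017}. Recursive variance
reduction from function values was studied by \citet{fang2018} and \citet{ji2019}.

\textbf{Smoothness of Quantum Landscapes.} We obtain the smoothness constant
$p\|H\|$ by applying the parameter-shift rule twice. This argument is known; see
\citet{gu2021} and \citet{ito2023}.

\section{Problem Setup and Background}

\subsection{Optimization Problem}

We minimize \eqref{eq:obj} over $\R^p$. Here $H\ne0$ is Hermitian and
\[
U(\theta)=\prod_{j=1}^p W_j\,e^{-i\theta_jP_j/2},
\]
with fixed unitaries $W_j$ and Pauli strings $P_j$, so that $P_j^2=I$. As in the
theorem being reproved, values of $f$ are exact: the recursion contains no shot
noise.

\subsection{The 1-Sided Estimator}

Fix a shift $\nu>0$, and let $\Delta$ be uniform on $\{-1,+1\}^p$. Thus
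$\|\Delta\|^2=p$ and $\E[\Delta\Delta^\top]=I$. The estimator, its mean and its
largest bias are
\[
g(x,\Delta)=\frac{f(x+\nu\Delta)-f(x)}{\nu}\,\Delta,\qquad
\bar g(x)=\E_\Delta[g(x,\Delta)],\qquad
b=\sup_{x\in\R^p}\|\bar g(x)-\nabla f(x)\| .
\]

\section{The Recursive CRVG Algorithm}

Algorithm~\ref{alg:crvg} generates the iterates of Algorithm~2 of
\citet{nguyen2026}. An inner step involves four values of $f$. One of them,
$f(\theta^{(s)}_{t-1})$, is read from a cache, so three circuits are run. The cache
changes the cost but not the iterates, and we leave it implicit.

\begin{algorithm}[h]
\caption{Recursive CRVG}\label{alg:crvg}
\begin{algorithmic}[1]
\REQUIRE Starting point $\theta_0^{(0)}=\theta_0$, step size $\eta>0$, shift
$\nu>0$, integers $m,S\ge1$.
\FOR{$s=0,\dots,S-1$}
\STATE Form an anchor $v_0^{(s)}$, for example a mini-batch mean of
$g(\theta_0^{(s)},\cdot)$
\STATE $\theta_1^{(s)}=\theta_0^{(s)}-\eta v_0^{(s)}$
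\FOR{$t=1,\dots,m-1$}
\STATE Draw $\Delta$ uniformly from $\{-1,+1\}^p$, independently of the past
\STATE $v_t^{(s)}=v_{t-1}^{(s)}+g(\theta_t^{(s)},\Delta)-g(\theta_{t-1}^{(s)},\Delta)$
\STATE $\theta_{t+1}^{(s)}=\theta_t^{(s)}-\eta v_t^{(s)}$
\ENDFOR
\STATE $\theta_0^{(s+1)}=\theta_m^{(s)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The anchors enter the analysis only through
\[
\bar\sigma_0^2=\frac1S\sum_{s=0}^{S-1}
\E\big\|v_0^{(s)}-\bar g(\theta_0^{(s)})\big\|^2 .
\]

\section{Convergence Analysis}

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{ass:bounded}
The real numbers $f^*$ and $G$ satisfy $f\ge f^*$ on $\R^p$ and $\|H\|\le G$.
\end{assumption}

\textit{Justification.} The matrix $H$ is finite and $|f|\le\|H\|$, so such numbers
exist.

\subsection{Smoothness and 1-Sided Estimator Bounds}

We call $L>0$ a \emph{smoothness constant} and $L_g>0$ a \emph{stochastic Lipschitz
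constant} if, for all $x,y\in\R^p$,
\[
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad
\E_\Delta\|g(x,\Delta)-g(y,\Delta)\|^2\le L_g^2\|x-y\|^2 .
\]
Integrating $\nabla f$ along a segment gives Taylor's inequality,
\begin{equation}\label{eq:taylor}
|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac L2\|h\|^2 ,
\end{equation}
and the choice $h=-\nabla f(x)/L$ gives
\begin{equation}\label{eq:gap}
\|\nabla f(x)\|^2\le 2L\,[f(x)-f^*].
\end{equation}

\begin{lem}[Constants of the Landscape and the Estimator]\label{lem:constants}
The number $p\|H\|$ is a smoothness constant. If $L$ is any smoothness constant,
then $pL$ is a stochastic Lipschitz constant and $b\le pL\nu/2$.
\end{lem}

\textbf{Proof}. See Appendix~\ref{app:lemma}.

\subsection{Convergence Results for Recursive CRVG}

\begin{thm}[Convergence Rate of Recursive CRVG]\label{thm:main}
Let Assumption~\ref{ass:bounded} hold, let $L$ be a smoothness constant, and let
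$L_g$ be a stochastic Lipschitz constant. If
\[
\eta\le\frac1{2L}\qquad\text{and}\qquad\eta\le\frac1{2L_g\sqrt m},
\]
then the iterates of Algorithm~\ref{alg:crvg} obey
\begin{equation}\label{eq:general}
\frac1{Sm}\sum_{s=0}^{S-1}\sum_{t=1}^{m}\E\|\nabla f(\theta_t^{(s)})\|^2
\le\frac{2[f(\theta_0)-f^*]}{\eta mS}+2\bar\sigma_0^2+2b^2 .
\end{equation}
In particular, whenever $b\le L_g\nu/2$,
\begin{equation}\label{eq:original}
\frac1{Sm}\sum_{s=0}^{S-1}\sum_{t=1}^{m}\E\|\nabla f(\theta_t^{(s)})\|^2
\le\frac{2[f(\theta_0)-f^*]}{\eta mS}+2\bar\sigma_0^2+\frac{L_g^2}{2}\nu^2 .
\end{equation}
This is the case, at every shift $\nu>0$, for $L_g=p^2\|H\|$ and for every
$L_g\ge pL$.
\end{thm}

\textbf{Proof}. See Appendix~\ref{app:main}.

\paragraph{The Meaning of $L_g$.}
Inequality \eqref{eq:original} is Theorem~3 of \citet{nguyen2026}. Their proof also
uses $b\le L_g\nu/2$. It takes this from their bias bound $b\le p^2\|H\|\nu/2$, and
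so reads $L_g$ as $p^2\|H\|$. Theorem~\ref{thm:main} covers that value and every
other value for which the inequalities in their proof hold.

Some such reading is necessary, because \eqref{eq:original} can fail if $L_g$ is
only a stochastic Lipschitz constant at the given shift. Take one qubit with $H=Z$
and $U(\theta)=e^{-i\theta Y/2}$, so that $f(\theta)=\cos\theta$. With $\nu=2\pi$
we have $g\equiv0$, so $L_g=1/(2\pi)$ qualifies. Started at $\theta_0=\pi/2$ with
mini-batch anchors, the method never moves and $\bar\sigma_0^2=0$. The left side of
\eqref{eq:original} is $1$, while the right side tends to $1/2$ as $S\to\infty$.
Inequality \eqref{eq:general} has no such restriction.

\subsection{Complexity Analysis}

The circuit count that \citet{nguyen2026} state for the recursive method follows
by choosing parameters.

\begin{cor}[Circuit Complexity]\label{cor:cost}
Let Assumption~\ref{ass:bounded} hold, let $L$ be a smoothness constant, and let
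$L_g\ge pL$ and $\epsilon>0$. Let each anchor be the mean of $B$ fresh independent
1-sided estimates, and set
\[
B=m=\Big\lceil\frac{64pLG}{\epsilon^2}+4p\Big\rceil,\qquad
\nu=\frac{\epsilon}{L_g},\qquad \eta=\frac1{2L_g\sqrt m},\qquad
S=\Big\lceil\frac{32GL_g}{\sqrt m\,\epsilon^2}\Big\rceil .
\]
Then the left side of \eqref{eq:original} is at most $\epsilon^2$, and at most
$5m+160\,GL_g\sqrt m/\epsilon^2$ circuits are evaluated.
\end{cor}

\textbf{Proof}. See Appendix~\ref{app:cost}.

Under their convention of hiding $L$, $L_g$ and $G$, this count is
$\calO(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$ for $\epsilon\le1$. The hidden
constants do depend on $p$. With $L=pG$, $L_g=p^2G$ and $\epsilon\le G$, the count
is $\calO(p^3G^3/\epsilon^3)$.

\subsection{Proof Comparison}\label{sec:comparison}

The original proof inserts a bias estimate and an unrolled variance estimate into a
descent lemma. It then checks the sign of a coefficient that mixes $L$, $L_g$,
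$\eta$ and $m$. In \eqref{eq:key} the balance is fixed beforehand by numerical
constants, and the two remaining estimates are independent. The descent bracket
involves no probability, and the tracking bracket involves no decrease of $f$.
Table~\ref{tab:comparison} matches the parts.

\begin{table}[h]
\centering\small
\caption{The two proofs. Statement numbers in the middle column are those of
\citet{nguyen2026}.}\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Task & Original proof & This paper\\
\midrule
Smoothness & Nested commutators (Lemma 1) & Shift rule, applied twice\\
Estimator bounds & Lemma 2 and Theorem 1 & Two formulas for $g$\\
Descent and bias & Lemmas 9 and 10 & \eqref{eq:key} and \eqref{eq:taylor}\\
Tracking error & Recursion and double sum (Lemmas 8, 11) & One bound for the whole epoch\\
Assembly & Six steps with a composite coefficient & Addition\\
\bottomrule
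\end{tabular}
\end{table}

\textbf{Two Repairs.} First, the original bias proof bounds a scalar Taylor
remainder but does not account for the vector $\Delta$, of length $\sqrt p$, that
multiplies it. Testing against a unit vector shows that the stated bound is correct
all the same. Second, the original proof sums the descent inequality over
$t=1,\dots,m$, although the algorithm updates at $t=0,\dots,m-1$. It also replaces
$\sum_t\|v_{t-1}\|^2$ by $\sum_t\|v_t\|^2$. We sum over the updates actually made
and treat the last iterate with \eqref{eq:gap}, at no cost in the constants.

\section{Conclusion}

The guarantee for Recursive CRVG is the average of inequality \eqref{eq:key} along
the run. The quantum structure is needed only to bound $f$ and to supply a
smoothness constant. The non-recursive variant of \citet{nguyen2026} is the subject
of a separate theorem, which we have not considered.

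\appendix

\section*{Appendix}

\section{Technical Proof of Lemma~\ref{lem:constants}}\label{app:lemma}

\textbf{Step 1: Smoothness.}
Since $e^{-i\theta_jP_j/2}=\cos(\theta_j/2)I-i\sin(\theta_j/2)P_j$, the dependence
of $f$ on $\theta_j$ has the form $\alpha+\beta\cos\theta_j+\gamma\sin\theta_j$.
Hence
$\partial_jf(\theta)=\frac12[f(\theta+\frac\pi2\mathbf e_j)-f(\theta-\frac\pi2\mathbf e_j)]$.
Applying this twice writes each entry of the Hessian as a signed average of four
values of $f$. The entries are therefore at most $\|H\|$ in absolute value, and the
Hessian has norm at most $p\|H\|$.

\medskip\noindent\textbf{Step 2: The estimator.}
By the fundamental theorem of calculus and by \eqref{eq:taylor}, respectively,
\begin{equation}\label{eq:g}
g(x,\Delta)=\Delta\Delta^\top\!\int_0^1\nabla f(x+r\nu\Delta)\,dr
=\Delta\Delta^\top\nabla f(x)+R\,\Delta,\qquad |R|\le\frac{pL\nu}2,
\end{equation}
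where $R=R(x,\Delta)$ is a scalar. As $\|\Delta\Delta^\top\|=p$, the first form
shows that $g(\cdot,\Delta)$ is $pL$-Lipschitz for every $\Delta$. As
$\E[\Delta\Delta^\top]=I$, the second form gives, for every unit vector $u$,
\[
\langle u,\bar g(x)-\nabla f(x)\rangle=\E[R\,\langle u,\Delta\rangle]
\le\frac{pL\nu}2\big(\E\langle u,\Delta\rangle^2\big)^{1/2}=\frac{pL\nu}2 .
\]
Thus $b\le pL\nu/2$. \hfill\qedsymbol

\section{Technical Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $N=Sm$ and number the run consecutively: $x_{sm+t}=\theta_t^{(s)}$ for
$0\le t\le m$, and $v_{sm+t}=v_t^{(s)}$ for $0\le t<m$. Then
$x_{k+1}=x_k-\eta v_k$ for $0\le k<N$. Let $\xi_k=v_k-\bar g(x_k)$. We may assume
$\bar\sigma_0^2<\infty$. Since $g$ is bounded, all expectations below are then
finite. At $(x_k,v_k)$, inequality \eqref{eq:key} reads
\[
\|\nabla f(x_k)\|^2\le D_k+2T_k+2b^2,\qquad
D_k=2\langle\nabla f(x_k),v_k\rangle-\tfrac12\|v_k\|^2,\quad
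T_k=\|\xi_k\|^2-\tfrac14\|v_k\|^2 .
\]

\noindent\textbf{Step 1: The descent bracket.}
By \eqref{eq:taylor} with $h=-\eta v_k$, and because $L\eta\le\frac12$,
\[
D_k\le\frac2\eta\,[f(x_k)-f(x_{k+1})].
\]

\noindent\textbf{Step 2: The tracking bracket.}
Fix an epoch $J=\{sm,\dots,sm+m-1\}$. For $k\in J$ with $k>sm$, the increment
$\xi_k-\xi_{k-1}$ equals $g(x_k,\Delta)-g(x_{k-1},\Delta)$ minus its conditional
mean given the past. It is therefore orthogonal in mean square to $\xi_{k-1}$.
Centering does not increase a second moment, so its mean square is at most
$L_g^2\eta^2\,\E\|v_{k-1}\|^2\le\frac1{4m}\E\|v_{k-1}\|^2$. By Pythagoras' theorem,
every $k\in J$ satisfies
\[
\E\|\xi_k\|^2\le\E\|\xi_{sm}\|^2+\frac1{4m}\sum_{j\in J}\E\|v_j\|^2 .
\]
The right side is the same for all $m$ indices, so
$\sum_{k\in J}\E T_k\le m\,\E\|\xi_{sm}\|^2$.

\medskip\noindent\textbf{Step 3: Add.}
Summing over $k<N$ gives
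\[
\sum_{k=0}^{N-1}\E\|\nabla f(x_k)\|^2
\le\frac2\eta\,[f(\theta_0)-\E f(x_N)]+2N\bar\sigma_0^2+2Nb^2 .
\]
By \eqref{eq:gap}, $\E\|\nabla f(x_N)\|^2\le\frac2\eta[\E f(x_N)-f^*]$. Add this,
drop the term $k=0$, and divide by $N$ to obtain \eqref{eq:general}. The remaining
assertions follow from Lemma~\ref{lem:constants}, which gives both $b\le pL\nu/2$
and $b\le p^2\|H\|\nu/2$. \hfill\qedsymbol

\section{Technical Proof of Corollary~\ref{cor:cost}}\label{app:cost}

Take $f^*=-G$, so that $f-f^*\le2G$. By \eqref{eq:g} and \eqref{eq:gap},
\[
\E_\Delta\|g(x,\Delta)\|^2
=p\,\E_\Delta\big(\langle\nabla f(x),\Delta\rangle+R\big)^2
\le2p\Big(4LG+\frac{\epsilon^2}4\Big)\le\frac{B\epsilon^2}8 .
\]
Averaging $B$ independent estimates divides the variance by $B$, so
$\bar\sigma_0^2\le\epsilon^2/8$. Both step-size conditions hold because $L_g\ge L$.
The three terms of \eqref{eq:original} are then at most
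$8GL_g/(S\sqrt m)\le\epsilon^2/4$, $\epsilon^2/4$ and $\epsilon^2/2$. An epoch runs
at most $B+1+3m\le5m$ circuits, and $S\le1+32GL_g/(\sqrt m\,\epsilon^2)$.
Multiplying these two bounds gives the count. \hfill\qedsymbol

\begin{thebibliography}{99}

\bibitem[Cerezo et~al.(2021)]{cerezo2021}
M.~Cerezo et~al.
Variational quantum algorithms.
\emph{Nature Reviews Physics}, 3(9):625--644, 2021.

\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated
differential estimator.
In \emph{NeurIPS}, 2018.

\bibitem[Fareed and Lodhi(2026)]{fareed2026}
K.~Fareed and A.~Lodhi.
Variance reduction note 9: The convergence of SARAH.
arXiv:2612.12691, 2026.

\bibitem[Gu et~al.(2021)]{gu2021}
A.~Gu, A.~Lowe, P.~A. Dub, P.~J. Coles, and A.~Arrasmith.
Adaptive shot allocation for fast convergence in variational quantum algorithms.
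arXiv:2108.10434, 2021.

\bibitem[Ito(2023)]{ito2023}
K.~Ito.
Latency-aware adaptive shot allocation for run-time efficient variational quantum
algorithms.
arXiv:2302.04422, 2023.

\bibitem[Ji et~al.(2019)]{ji2019}
K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang.
Improved zeroth-order variance reduced algorithms and analysis for nonconvex
optimization.
arXiv:1910.12166, 2019.

\bibitem[Li(2021)]{li2021note}
Z.~Li.
A short note of PAGE: Optimal convergence rates for nonconvex optimization.
arXiv:2106.09663, 2021.

\bibitem[Li et~al.(2021)]{li2021page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex
optimization.
In \emph{ICML}, 2021.

\bibitem[Lodhi(2026)]{lodhi2026}
A.~Lodhi.
Variance reduction note 3: The convergence of PAGE.
arXiv:2611.01523, 2026.

\bibitem[Mitarai et~al.(2018)]{mitarai2018}
K.~Mitarai, M.~Negoro, M.~Kitagawa, and K.~Fujii.
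Quantum circuit learning.
\emph{Physical Review A}, 98(3):032309, 2018.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
SARAH: A novel method for machine learning problems using stochastic recursive
gradient.
In \emph{ICML}, 2017.

\bibitem[Nguyen et~al.(2019)]{nguyen2019}
L.~M. Nguyen, M.~van Dijk, D.~T. Phan, P.~H. Nguyen, T.-W. Weng, and J.~R.
Kalagnanam.
Finite-sum smooth optimization with SARAH.
arXiv:1901.07648, 2019.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
L.~M. Nguyen, S.~Mukherjee, and D.~T. Phan.
Breaking the shot-noise barrier: Cached recycled variance-reduced gradients for
quantum optimization.
arXiv:2609.38800, 2026.

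\bibitem[Schuld et~al.(2019)]{schuld2019}
M.~Schuld, V.~Bergholm, C.~Gogolin, J.~Izaac, and N.~Killoran.
Evaluating analytic gradients on quantum hardware.
\emph{Physical Review A}, 99(3):032331, 2019.

\bibitem[Spall(1992)]{spall1992}
J.~C. Spall.
Multivariate stochastic approximation using a simultaneous perturbation gradient
approximation.
\emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.

\bibitem[Wang et~al.(2019)]{wang2019}
Z.~Wang, K.~Ji, Y.~Zhou, Y.~Liang, and V.~Tarokh.
SpiderBoost and momentum: Faster stochastic variance reduction algorithms.
In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
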